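\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\hx}{\widehat{x}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\bp}{\boldsymbol{p}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Simple Proof of Second-Order Bounds for\\ Prediction with Expert Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cesa-Bianchi, Mansour, and Stoltz bounded the regret of the exponentially
weighted average forecaster in terms of its cumulative variance, for payoffs of
arbitrary sign and unknown range. We give a short proof of this theorem for the
same forecaster, with the same leading term and a smaller remainder. The proof
is an induction showing that the total weight of the $N$ actions stays below
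$eN$. It charges each round at the learning rate of the \emph{next} round, so
that a jump in the range or in the variance needs no separate treatment. The
same induction gives a forecaster without restarts whose regret is controlled
by the squared payoffs of the leading actions.
\end{abstract}

\section{Introduction}

A forecaster who knows nothing about the payoffs has to infer a learning rate
from the past. The rate is therefore always one round late: it is chosen before
the payoffs it will meet, and it may be far too large for them. Much of the
effort in the analysis of adaptive forecasters goes into bounding the cost of
this delay.

The main theorem of \citet{CMS}, whom we abbreviate CMS, is a case in point.
It states that the weighted majority forecaster of \citet{LW} and \citet{Vovk},
suitably tuned, has regret of order $\sqrt{V_n\ln N}+E\ln N$. Here $N$ is the
number of actions, $V_n$ is the cumulative variance of the payoffs under the
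forecaster's own distributions, and $E$ is their range. The tuning needs no
prior information, and the bound respects both translations and rescalings of
the payoffs.

In this paper we show that the delay can be removed from the analysis, leaving
the forecaster as it is. At the price of replacing $\ln N$ by $1+\ln N$, the
usual regret inequality holds with the rate $\eta_{t+1}$ in place of $\eta_t$,
both in its hypothesis and in its conclusion. Since $\eta_{t+1}$ is computed
after the payoffs of round $t$ are seen, the hypothesis holds in every round,
and the theorem follows from one telescoping sum.

\section{An overview of the results}

There are $N\ge2$ actions. In round $t$ the forecaster picks a distribution
$\bp_t=(p_{1,t},\ldots,p_{N,t})$ and then sees real payoffs
$x_{1,t},\ldots,x_{N,t}$. Their mean and variance under $\bp_t$ are
\[
 \hx_t=\sum_{i=1}^N p_{i,t}x_{i,t},\qquad
 v_t=\sum_{i=1}^N p_{i,t}(x_{i,t}-\hx_t)^2 .
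\]
We write $X_{i,n}$, $\hX_n$, and $V_n$ for the sums of $x_{i,t}$, $\hx_t$, and
$v_t$ over $t\le n$. The regret is $X_n^*-\hX_n$, where $X_n^*=\max_iX_{i,n}$.

\subsection{The variance bound}

The weighted majority forecaster starts from the uniform distribution and plays
\begin{equation}\label{wm}
 p_{i,t}\propto\exp(\eta_tX_{i,t-1}).
\end{equation}
The learning rates of CMS are
\begin{equation}\label{rate}
 \eta_{t+1}=\min\left\{\frac1{E_t},\;C\sqrt{\frac{\ln N}{V_t}}\right\},
 \qquad C=\sqrt{\frac{2(\sqrt2-1)}{e-2}}\in(1.07,\,1.08),
\end{equation}
where $E_t$ is $\max_{s\le t}\max_{i,j}|x_{i,s}-x_{j,s}|$ rounded up to an
integer power of $2$. Their Theorem~6 says\footnote{Theorem numbers and
statements refer to the arXiv version of CMS.} that for every payoff sequence
and every $n\ge1$,
\begin{equation}\label{cms}
 \hX_n-X_n^*\ge-4\sqrt{V_n\ln N}-4E\ln N-6E,
 \qquad E=\max_{t\le n}\max_{i,j}|x_{i,t}-x_{j,t}| .
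\end{equation}
Section~\ref{s:wm} proves this from scratch, with remainder $2E\ln N+2E$.

\subsection{Earlier proofs}

CMS begin with a regret inequality for varying rates, obtained by tracking the
weight of the current leader and using an entropy estimate of \citet{ACG}.
They set aside the rounds in which $E_t$ grows and pay for them with a
geometric series. The other rounds are grouped into regimes, and each regime is
cut at a stopping time after which $V_t$ and $V_{t-1}$ are comparable.

The first step has since been shortened by Jensen's inequality
\citep{GO,Chernov}, which also improves the leading constant \citep{Ger}.
The shorter arguments still charge round $t$ at the rate $\eta_t$, and so they
leave the delay to be dealt with.

The simplest complete proof we know of a bound like~(\ref{cms}) is that of
\citet{AdaHedge}. It concerns another forecaster, AdaHedge, and gives the
better bound $2\sqrt{V_n\ln N}+\frac43E\ln N+2E$. The regret is split into a
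mix loss part and a cumulative mixability gap. The former is handled by
monotonicity in the learning rate. For the latter one telescopes its square,
proves an implicit form of Bernstein's bound that is valid at all rates, and
solves a quadratic inequality. \citet{OH} develop this into a general method,
with a separate lemma for the delay. Another remedy for an unknown range is to
modify the forecaster by clipping the payoffs \citep{Cut}.

\subsection{The present proof and its sources}

Our proof needs no classification of the rounds, no stopping times, no estimate
for large learning rates, and no quadratic inequality. It is closest to the
argument of \citet{Chernov}, taken from \citet{CZ}, which bounds a sum of
compensated weights by induction. Bounding a power of each weight by an affine
function is an idea used by \citet{GSE}. The convex combination that results
resembles the online correction of \citet{OLL}, where it is a step of the
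algorithm.

What we add is Lemma~\ref{key} and the way it is applied. Chernov, and Gaillard
et al., first multiply the weights by the factors of round $t$ and then lower
the rate. We lower the rate first and compute the factors at the new rate. The
factors then multiply weights that are no longer proportional to $\bp_t$.
Lemma~\ref{key} shows that this mismatch costs a single factor $e$ over the
whole game.

In Section~\ref{s:prod} we apply the lemma to the other kind of second-order
bound studied by CMS, which involves the squared payoffs of the leading
actions. That section is not needed for~(\ref{cms}).

\section{A new analysis of weighted majority}\label{s:wm}

Everything rests on the following inequality.

\begin{lemma}\label{key}
Let $w_1,\ldots,w_N>0$ have sum $W\le eN$, and let $p_i=w_i/W$. If
$g_1,\ldots,g_N\in[0,e]$ satisfy $\sum_ip_ig_i\le1$, then
$\sum_iw_i^\theta g_i\le eN$ for all $\theta\in[0,1]$.
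\end{lemma}

\begin{proof}
By concavity, $w^\theta\le\theta w+1-\theta$. Hence
\[
 \sum_{i=1}^Nw_i^\theta g_i
 \le\theta W\sum_{i=1}^Np_ig_i+(1-\theta)\sum_{i=1}^Ng_i
 \le\theta\,eN+(1-\theta)\,eN=eN.\qedhere
\]
\end{proof}

From it we get a regret inequality with no delay. The argument is applied to
one payoff sequence at a time, so the rates may depend on the payoffs.

\begin{lemma}\label{ahead}
Let $\eta_1\ge\eta_2\ge\cdots>0$ be such that $\eta_{t+1}|x_{i,t}-\hx_t|\le1$
for all $i$ and $t$. Then the forecaster~(\ref{wm}) satisfies, for all $n\ge1$,
\[
 \hX_n-X_n^*\ge-\frac{1+\ln N}{\eta_{n+1}}-(e-2)\sum_{t=1}^n\eta_{t+1}v_t .
\]
\end{lemma}

\begin{proof}
Set
\[
 B_t=\hX_t+(e-2)\sum_{s=1}^t\eta_{s+1}v_s,\qquad
 w_{i,t}=\exp\bigl(\eta_t(X_{i,t-1}-B_{t-1})\bigr).
\]
Then $w_{i,1}=1$, the weights $w_{i,t}$ are proportional to $p_{i,t}$, and
\[
 w_{i,t+1}=w_{i,t}^{\,\eta_{t+1}/\eta_t}\,e^{z_i-b},
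 \qquad\text{where }z_i=\eta_{t+1}(x_{i,t}-\hx_t),\quad
 b=(e-2)\eta_{t+1}^2v_t .
\]
Since $|z_i|\le1$, we have $e^{z_i-b}\le e$, and the exponential series gives
$e^{z_i}\le1+z_i+(e-2)z_i^2$. Thus
$\sum_ip_{i,t}e^{z_i-b}\le(1+b)e^{-b}\le1$. By Lemma~\ref{key} and induction,
$\sum_iw_{i,t}\le eN$ for all $t$. In particular
$\eta_{n+1}(X_n^*-B_n)\le1+\ln N$, which is the claim.
\end{proof}

\subsection{Unknown payoff ranges (E)}

It remains to substitute the rates~(\ref{rate}). They are undefined as long as
all actions have received identical payoffs in every round, but then~(\ref{wm})
is uniform whatever the rate. Such initial rounds affect neither the regret,
nor $V_n$ and $E$, nor the later predictions. We delete them, so that
$E_1>0$ and $V_1>0$, and we put $\eta_1=\eta_2$.

\begin{theorem}\label{main}
For every sequence of real payoffs and every $n\ge1$, the weighted majority
forecaster with the rates~(\ref{rate}) satisfies
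\[
 \hX_n-X_n^*\ge-4\sqrt{V_n\ln N}-2E\ln N-2E .
\]
\end{theorem}

\begin{proof}
The rates are nonincreasing and $|x_{i,t}-\hx_t|\le E_t\le1/\eta_{t+1}$, so
Lemma~\ref{ahead} applies. As in \citet{ACG}, we have
$v_t/\sqrt{V_t}=(V_t-V_{t-1})/\sqrt{V_t}\le2(\sqrt{V_t}-\sqrt{V_{t-1}})$.
Therefore~(\ref{rate}) gives
\[
 \sum_{t=1}^n\eta_{t+1}v_t\le2C\sqrt{V_n\ln N}
 \qquad\text{and}\qquad
 \frac1{\eta_{n+1}}\le E_n+\frac1C\sqrt{\frac{V_n}{\ln N}},
\]
whence
\begin{equation}\label{final}
 \hX_n-X_n^*\ge
 -\left(\frac{1+1/\ln N}{C}+2(e-2)C\right)\sqrt{V_n\ln N}-E_n(1+\ln N).
\end{equation}
For $N\ge2$ the coefficient of the square root is at most
$2.45/1.07+1.44\times1.08<4$. Finally, $E_n\le2E$.
\end{proof}

This completes the proof of~(\ref{cms}).

\subsection{Other tunings}

\begin{remark}
Inequality~(\ref{final}) uses only that $E_t$ is nondecreasing and bounds the
range of round $t$. If a bound $E$ on the ranges is known and $E_t=E$
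throughout, the remainder is $E(1+\ln N)\le2E\ln N+E/2$, which proves Theorem~5
of CMS as well. The remainder $E(1+\ln N)$ is also achieved with no prior
knowledge, by omitting the rounding in the definition of $E_t$.
\end{remark}

\begin{remark}\label{two}
Let $0<a\le1$ and $c_a=(e^a-1-a)/a^2$. Lemma~\ref{key} holds with $e^a$ in
place of $e$, by the same proof. So if $\eta_{t+1}|x_{i,t}-\hx_t|\le a$, then
Lemma~\ref{ahead} holds with $a+\ln N$ and $c_a$ in place of $1+\ln N$ and
$e-2$. With unrounded $E_t$ and
$\eta_{t+1}=\min\{a/E_t,\sqrt{(a+\ln N)/(2c_aV_t)}\}$, we obtain
\[
 \hX_n-X_n^*\ge-2\sqrt{2c_a(a+\ln N)V_n}-E\left(1+\frac{\ln N}{a}\right).
\]
As $a\to0$ the leading constant tends to $2$, that of AdaHedge, while the
remainder grows.
\end{remark}

\section{A {\tt prod}-type forecaster without restarts}\label{s:prod}

Let $Q_{i,t}=\sum_{s\le t}x_{i,s}^2$, and let $Q_t^*$ be the least value of
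$Q_{k,t}$ among the actions $k$ with $X_{k,t}=X_t^*$. Let
$M_t=\max_{s\le t}\max_i|x_{i,s}|$. Theorems~2 and~4 of CMS bound the regret in
terms of the $Q_t^*$. They use the {\tt prod} update, which multiplies the
weight of action $i$ by $1+\eta x_{i,t}$, together with one or two doubling
tricks. The basic inequality there is
\begin{equation}\label{prod}
 e^{z-z^2}\le1+z\qquad\text{for }z\ge-1/2 .
\end{equation}
It holds because $(1+z)e^{z^2-z}$ has derivative $z(1+2z)e^{z^2-z}$, and so is
smallest at $z=0$.

We put the left-hand side of~(\ref{prod}) into the weights, as is done with a
fixed rate by \citet{SL}; see also \citet{HK} and \citet{KE}. Writing
$L=1+\ln N$, we play
\begin{equation}\label{corr}
 p_{i,t}\propto\exp\bigl(\eta_tX_{i,t-1}-\eta_t^2Q_{i,t-1}\bigr),\qquad
 \eta_{t+1}=\min\left\{\frac1{2M_t},\;
 \sqrt{\frac{L}{\max_{s\le t}Q_s^*}}\right\},
\end{equation}
where $L/0=\infty$. The forecaster plays uniformly until it has seen a nonzero
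payoff. As before, we may therefore assume $M_1>0$ and put $\eta_1=\eta_2$.
Other versions of {\tt prod} without restarts are given by \citet{GSE} and, for
unknown ranges, by \citet{OH}.

\begin{theorem}\label{second}
For every sequence of real payoffs and every $n\ge1$, the
forecaster~(\ref{corr}) satisfies
\[
 \hX_n-X_n^*\ge-\max\left\{4\sqrt{(1+\ln N)\max_{s\le n}Q_s^*},\;\;
 8M_n(1+\ln N)\right\}.
\]
\end{theorem}

\begin{proof}
Let $R_{i,t}=X_{i,t}-\hX_t$ and
$w_{i,t}=\exp(\eta_tR_{i,t-1}-\eta_t^2Q_{i,t-1}-2L)$. These weights are
proportional to $p_{i,t}$. We show by induction that
$\sum_iw_{i,t}\le eN=e^L$, which is clear for $t=1$.

Suppose it holds at time $t$. The weight of the action defining $Q_{t-1}^*$ is
at most $e^L$, and $\eta_t^2Q_{t-1}^*\le L$. Hence
\begin{equation}\label{lead}
 \eta_tR_{i,t-1}\le\eta_t\bigl(X_{t-1}^*-\hX_{t-1}\bigr)\le4L
 \qquad\text{for all }i .
\end{equation}
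Put $\alpha=\eta_{t+1}/\eta_t\le1$, $z_i=\eta_{t+1}x_{i,t}$,
$b=\eta_{t+1}\hx_t$, and $g_i=e^{z_i-z_i^2-b}$. Since $|z_i|\le1/2$ and
$|b|\le1/2$, we have $g_i\le e$, and~(\ref{prod}) gives
$\sum_ip_{i,t}g_i\le(1+b)e^{-b}\le1$. Moreover, by~(\ref{lead}),
\[
 \ln\frac{w_{i,t+1}}{w_{i,t}^{\alpha^2}\,g_i}
 =\alpha(1-\alpha)\,\eta_tR_{i,t-1}-2L(1-\alpha^2)
 \le-2L(1-\alpha)^2\le0 .
\]
Lemma~\ref{key} with $\theta=\alpha^2$ completes the induction. The theorem
is~(\ref{lead}) for $t=n+1$.
\end{proof}

For comparison, Theorem~4 of CMS states that their forecaster {\tt prod-MQ} has
regret at most
\begin{equation}\label{mq}
 32M\sqrt{q\ln N}+22M(1+\ln N)+2M\log_2n+4M\lceil(\log_2\ln N)/2\rceil .
\end{equation}
Here $M=M_n$ and $q=\max\{1,\max_{s\le n}Q_s^*/\widetilde M_s^2\}$, where
$\widetilde M_s$ is $M_s$ rounded up to a power of $2$. Since
$\max_{s\le n}Q_s^*\le4M^2q$ and $1+\ln N\le2.45\ln N$, the regret in
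Theorem~\ref{second} is at most $\max\{13M\sqrt{q\ln N},\,8M(1+\ln N)\}$.
Thus the forecaster~(\ref{corr}) achieves~(\ref{mq}), even without its last two
terms. We do not claim~(\ref{mq}) for {\tt prod-MQ} itself. The proof in CMS
produces the last term with an extra factor $\ln N$, and the Appendix shows
that this factor cannot be dropped.

\section{Discussion and open problems}

Both theorems come from the invariant $\sum_iw_{i,t}\le eN$. Lowering the
learning rate pulls every weight towards $1$, and a payoff measured at the new
rate raises a weight by a factor of at most $e$. An unexpectedly large payoff
thus makes room for itself, through the drop in the rate that it causes.

We leave two questions about the reach of this argument.
\begin{itemize}
\item[--] Can it give the leading constant $2$ exactly, with a remainder of
order $E\ln N$? Remark~\ref{two} reaches $2$ only in the limit.
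\item[--] Does Theorem~\ref{second} hold, up to constants, for the product
weights $\prod_{s<t}(1+\eta_tx_{i,s})$? Our proof uses the fact that the
exponent in~(\ref{corr}) is quadratic in $\eta_t$.
\end{itemize}

\appendix
\section*{Appendix: The cost of restarts in {\tt prod-MQ}}

Fix an integer $S\ge1$, and let $m=4^S$ and $N=2^m+1$. We use only the payoff
vectors $(0,-1,\ldots,-1)$ and $(-1,\ldots,-1)$, so that $M_t=1$ throughout.
On such payoffs {\tt prod-MQ} runs in epochs $s=0,1,\ldots$ Epoch $s$ starts
from unit weights, uses the {\tt prod} update with
$\eta=\min\{1/2,\,2^{-s}\sqrt{\ln N}\}$, and ends at the first round with
$Q_t^*>4^s$. For $s\le S$ this rate is $1/2$.

In each epoch $s\le S$, present the first vector $m$ times, and then the second
vector until the epoch ends. Action~$1$ is always the only leader, and $Q_t^*$
counts the occurrences of the second vector. An epoch therefore cannot end
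during its first $m$ rounds. In each of those rounds action~$1$ has weight $1$
and the other actions have total weight at least $2$, so the regret grows by
at least $1/2$. The second vector leaves the regret unchanged.

At the end of epoch $S$ we have $q=m+1$ and $n=(S+2)m+1$, so~(\ref{mq}) is at
most an absolute constant times $m$. The regret is at least $(S+1)m/2$. This is
of order $\ln N\,\ln\ln N$, and it exceeds~(\ref{mq}) for large $S$.

\end{document}
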